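# The Optimal Redundancy of the Shotgun Sequencing Channel with Erasures at High Coverage

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the shotgun sequencing channel with erasures, a binary string of length $n$ is observed through unordered reads of length $\bar L\log n$ at coverage depth $c$, and each read symbol is erased with probability $\delta$. Ali, Narayanan and Krishnan gave a converse for this channel and noted that it meets the known achievable rate as $c\to\infty$, where both tend to $1$. Assuming $\bar L(1-\delta)>1$, we determine how fast the optimal rate approaches $1$. When $c\to\infty$ and $c=o(\log n)$, we find the optimal redundancy up to a factor $1+o(1)$. It follows that, as $c\to\infty$, the capacity is
$$1-e^{-c(1-\delta)}-(1+o(1))\,e^{-c(1-1/\bar L)}\prod_{k\ge1}(1-\delta^k)^{-2}.$$
Thus the earlier converse gives the asymptotic gap to $1$ if and only if $\delta\bar L>1$. When $c\sim\gamma\ln n$, we find the exact polynomial exponent of the optimal redundancy. It has three phases, and it differs from the extrapolated capacity formula even without erasures.

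## I. Introduction

A DNA storage system that writes data on a long molecule has to read it back in short pieces. A shotgun sequencer returns these pieces, called *reads*, from random and unknown locations. Sequencing more deeply makes the reads overlap more, so the stored string needs fewer redundant symbols. This paper studies that trade-off when the depth is large.

The mathematical study of shotgun sequencing goes back to Lander and Waterman [1]. Motahari, Bresler and Tse [2] showed that exact assembly of a uniform binary string has thresholds at read length $2\log n$ and depth $\ln n$. Noisy reads were treated in [3]. For coded strings and constant depth $c$, Ravi, Vahid and Shomorony [4] proved that the noiseless capacity is $1-e^{-c(1-1/\bar L)}$ when $\bar L>1$. For noisy fragments that do not overlap, the capacity was recently found by Liu and Raviv [5]. Another line of work bounds the redundancy needed when all substrings are observed, or when consecutive reads have a guaranteed overlap [6]–[8].

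Narayanan, Krishnan and Parekh [9] introduced erasures into the model of [4], to represent bases with low quality scores, and stated an achievable rate for $\bar L(1-\delta)>1$. Ali, Narayanan and Krishnan [10] gave a converse, using a genie that merges all overlapping reads into islands. They point out that the two bounds meet as $c\to\infty$. However, the two bounds can approach $1$ at different exponential speeds, so they leave the redundancy undetermined by a factor exponential in $c$. They also concern constant $c$ only.

We prove matching bounds on the redundancy, under the same condition $\bar L(1-\delta)>1$. They are asymptotically exact for every growing depth $c=o(\log n)$, and exact in the exponent at depth $\gamma\ln n$. This covers the range between the coded regime of [4] and the uncoded regime of [2]. To our knowledge, the results for growing depth are new even when $\delta=0$. We do not determine the capacity at a fixed value of $c$.

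Our converse refines the constrained genie of [4] and uses a change of measure in the manner of [11]. The achievability proofs use greedy merging, as in [2], and the observation of [3] that many mutually consistent noisy reads mostly come from one location.

Section II gives the model, the results and some tools. Sections III and IV prove the two theorems, and Section V concludes. The lemmas and claims are proved in the appendices.

*Notation:* We write $\log$ for the base-2 logarithm, $H$ for binary entropy, $d$ for Hamming distance, and $t^+=\max(t,0)$. Positions are cyclic, and $x[i,j)$ is the substring on positions $i,\dots,j-1$. "W.h.p." means with probability $1-n^{-\Omega(1)}$. Implied constants may depend on all fixed parameters.

## II. Preliminaries and Main Results

The channel $\mathsf{SSE}(\delta)$ takes an input $x\in\{0,1\}^n$ and picks $K$ independent uniform starting positions. From each it reads $L=\lceil\bar L\log n\rceil$ symbols, and it erases every symbol of every read independently with probability $\delta$. The output is the multiset of reads. The coverage depth is $c=KL/n$, and $C$ denotes the capacity at fixed $c$.

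Throughout, $\delta\in[0,1)$ and $\bar L$ are fixed, and
$$\bar L(1-\delta)>1. \tag{1}$$
We put $p=1-\delta$, $\lambda=1/\bar L$, $\beta=p-\lambda>0$ and $\rho=K/n=c/L$. Note that $n\le2^{\lambda L}$.

**Definition 1.** A code of size $M$ has *redundancy* $n-\log M$. We write $r_\varepsilon$ for the least redundancy of a code with average error probability at most $\varepsilon$.

With $\delta_e=e^{-cp}-e^{-c}$, the bounds stated in [10] and [9] are, respectively,
$$1-C\ \ge\ e^{-cp}+(c\lambda-\delta_e)e^{-c}, \tag{2}$$
$$1-C\ \le\ e^{-cp}+p\big(e^{-c(1-\lambda/p)}-e^{-c}\big). \tag{3}$$
We quote them for comparison only. Our results involve the quantities
$$\Pi=\prod_{k\ge1}\frac1{1-\delta^k},\qquad \Lambda=(ne^{-c})^{1/(1-\rho\log e)}.$$
The second is the solution of
$$\Lambda=n\,e^{-\rho(L-\log\Lambda)}. \tag{4}$$

**Theorem 1.** *Assume (1), and let $c\to\infty$ with $c=o(\log n)$. For every fixed $\varepsilon\in(0,1)$,*
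$$r_\varepsilon=ne^{-c(1-\delta)}+(1+o(1))\,\Pi^2\Lambda .$$
*This redundancy is also attained with error probability at most $\rho$.*

In this regime, (4) gives
$$\Lambda=(1+o(1))\,ne^{-c(1-\lambda)-\Theta(c^2/\log n)}=n^{1-o(1)}. \tag{5}$$

**Corollary 1.** *Assume (1). As $c\to\infty$,*
$$C=1-e^{-c(1-\delta)}-(1+o(1))\,\Pi^2e^{-c(1-1/\bar L)}.$$
*Hence the ratio of $1-C$ to the bound (2) tends to $1$ if $\delta\bar L>1$, tends to $1+\Pi^2$ if $\delta\bar L=1$, and equals $e^{(1/\bar L-\delta+o(1))c}$ if $\delta\bar L<1$.*

**Theorem 2.** *Assume (1), let $c/\ln n\to\gamma\in(0,\infty)$, and fix $\varepsilon\in(0,1)$. Put*
$$\theta=\frac{1-\gamma}{1-\gamma/\bar L}\ \text{ if }\gamma<1,\qquad\theta=0\ \text{ otherwise},\qquad\alpha=\max\{\theta,\,2-\bar L\}.$$
*If $1-\gamma(1-\delta)>\alpha$, then $r_\varepsilon=(1+o(1))\,ne^{-c(1-\delta)}$. Otherwise $r_\varepsilon=n^{\alpha+o(1)}$.*

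The table compares the estimates of $1-C$ as $c\to\infty$, for the noisy channels plotted in [10], which have $\bar L=1.75$. Constants are rounded.

| $\delta$ | Bound (2) | Corollary 1 | Bound (3) |
|---|---|---|---|
| 0.2 | $e^{-0.8c}$ | $1.73\,e^{-3c/7}$ | $0.8\,e^{-2c/7}$ |
| 0.3 | $e^{-0.7c}$ | $2.66\,e^{-3c/7}$ | $0.7\,e^{-9c/49}$ |

The three exponents in Theorem 2 come from unseen symbols, short overlaps between consecutive reads, and repeats. The last is familiar from [2], [6], [7]. For $\bar L=1.75$ and $\delta=0.3$, short overlaps dominate for $\gamma<19/28$, unseen symbols dominate up to $\gamma=15/14$, and repeats dominate after that.

Equation (4) has a simple meaning. A short overlap only has to be distinguished from other overlaps that are equally short. The critical overlap is therefore $\log\Lambda$, not $\log n$. For this reason $\theta$ is smaller, for $\gamma<1$, than the exponent $1-\gamma(1-\lambda)$ suggested by the capacity formula of [4].

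We now collect the tools used in both proofs.

*Poisson model.* We let each position start an independent Poisson($\rho$) number of reads. Up to probability $O(n^{-1/3})$, discarding reads turns the Poisson channel with parameter $\rho+n^{-1/3}$ into the original channel, and the original channel into the Poisson channel with parameter $\rho-n^{-1/3}$. These changes multiply $ne^{-cp}$ and $\Lambda$ by $1+O(n^{-1/4})$, so they affect neither theorem.

The *state* $\omega$ lists, for each position, the erasure patterns of the reads starting there. The decoder receives the reads in a random order, which labels them. W.h.p. no position starts more than $L$ reads, and we assume this when counting configurations of reads.

A read *sees* a position if it covers that position without erasure. It is *good* if it has at least $(\lambda+\beta/2)L$ unerased symbols, which holds w.h.p. for each read. Words placed at given offsets are *consistent* if they agree wherever two of them are unerased. The number of positions seen by no read is $U$, so $\mathbb EU=ne^{-cp}$.

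- **(F1)** Let $X$ be uniform, $\Delta\not\equiv0 \pmod n$, and $I$ an interval of length at most $L$. Then the bits $X_z\oplus X_{z+\Delta}$, $z\in I$, are independent and uniform. Indeed, $I$ contains no full orbit of $z\mapsto z+\Delta$, so the edges $\{z,z+\Delta\}$ form a forest.
- **(F2)** Let $S=\sum_zf_z$, where $0\le f_z\le L^{O(1)}$ and $f_z$ depends only on the state within distance $O(L)$ of $z$. Then $\operatorname{Var}S\le L^{O(1)}\mathbb ES$. So w.h.p. $|S-\mathbb ES|\le n^{2/3}$, and w.h.p. $S=(1+o(1))\mathbb ES$ if $\mathbb ES\ge n^{\Omega(1)}$.

**Definition 2.** A *gap* of length $g$ is a pair $s<s+g$ of consecutive positions at which reads start. Its *tail* is the word on $[s,s+L)$ obtained by merging the reads that start in $(s-L,s]$. Its *head* is the word on $[s+g,s+g+L)$ obtained by merging the reads that start in that interval. Let $D^-$ and $D^+$ be the numbers of erasures in the tail and head. Let $J$ be the number of positions unerased in both.

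Thus $L-g-D^--D^+\le J\le(L-g)^+$. Given that a read starts at $s$, we have $\Pr(g\ge v)=e^{-\rho(v-1)}$ for integers $1\le v\le n$. Given also $g\le L$, the erasure patterns of the tail and head are independent, and their laws are mirror images that do not depend on $g$.

For a constant $T$, let $D_T^-$ count the erasures in the last $\lfloor T/\rho\rfloor$ positions of the tail. Let $D_T^+$ count those in the first $\lfloor T/\rho\rfloor$ positions of the head.

**Lemma 1.** *Let $\rho\to0$ and $c\to\infty$. Then $\limsup\mathbb Ee^{\rho D^\pm}\le\Pi$ and $\mathbb E[D^\pm e^{\rho D^\pm}]=O(1/\rho)$. Moreover $\liminf\mathbb Ee^{\rho D_T^\pm}\ge\Pi_T$, where $\Pi_T\to\Pi$ as $T\to\infty$.*

**Lemma 2.** *Suppose that, for uniform $X$, the output determines a list of at most $2^b$ strings that contains $X$ with probability at least $1-\varepsilon_0$. Then some code has redundancy at most $b+\log n+2$ and error probability at most $2\varepsilon_0+2/n$.*

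## III. Proof of Theorem 1

The proof has two parts.

- For the converse, a genie assembles the reads except at $m$ selected gaps. Losing the order of the pieces costs about $\log m!$ bits, and each selected gap gives back $J$ bits.
- For achievability, we describe a uniform input to a decoder that holds the reads. A short description resolves all but some isolated gaps. Those are then resolved in decreasing order of $J$.

### A. A genie that cuts at selected gaps

Fix an integer $g_1\in[1,L]$. Call a gap *long* if $g\ge g_1$, and let $G$ be the number of long gaps. By any rule depending only on $\omega$, declare $m$ of the long gaps to be *cuts*, and set
$$\Psi=U+\log m!-\sum_{\text{cuts}}J-G .$$
Let $A$ be the number of long gaps for which the first read listed at the right end is consistent with the input at more than one position.

**Claim 1.** *A code of redundancy $r$ is decoded correctly with probability at most*
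$$\Pr\big(m=0\ \text{ or }\ \Psi-A\log n<r+\log n\big)+1/n .$$

**Claim 2.** *If $c\to\infty$, $c=O(\log n)$ and $r=o(n/c^2)$, then for a uniform codeword $A\le c^{-3/2}\,\mathbb EG$ with probability $1-o(1)$.*

### B. Proving the lower bound

Fix $T$. Put $w=\lfloor T/\rho\rfloor=o(L)$, $\tau=\log\Lambda$ and $g_1=\lceil L-\tau-2w\rceil$. For a gap with $g\le L-2w$, let
$$t=g-L+\tau+D_T^-+D_T^+ .$$
The erasures counted here lie in disjoint parts of the overlap, so $J\le\tau-t$. Declare such a gap a cut if $t\ge0$. Every cut is long, because $D_T^\pm\le w$.

For $1\le v\le L$, the expected number of gaps with $g\ge v$ is $(1+o(1))n\rho e^{-\rho v}$. By (4), $\mathbb EG=O(\rho\Lambda)$. Likewise, uniformly for $0\le y\le\tau/2$, the expected number of cuts with $t\ge y$ is
$$(1+o(1))\,\rho\Lambda e^{-\rho y}\,\big(\mathbb Ee^{\rho D_T^+}\big)^2 .$$
Here the restriction $g\le L-2w$ removes only $O(\rho\Lambda e^{-\rho\tau})$ gaps in expectation, and $\rho\tau\to\infty$.

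Integrate over $y$, and apply Lemma 1 and (F2). W.h.p.,
$$\rho\Lambda/2\le m\le G=O(\rho\Lambda),\qquad\sum_{\text{cuts}}t\ge(\Pi_T^2-o(1))\Lambda .$$
Since $\log m!\ge m\log(m/e)\ge m\tau-m\log(2e/\rho)$, w.h.p.
$$\Psi\ge U+\sum_{\text{cuts}}t-G\log(4e/\rho)\ge ne^{-cp}+(\Pi_T^2-o(1))\Lambda .$$

Now suppose that $r\le ne^{-cp}+(1-\kappa)\Pi^2\Lambda$ for a fixed $\kappa>0$. Then $r=o(n/c^2)$, so Claim 2 gives $A\log n=O(\Lambda/\sqrt c)$ with probability $1-o(1)$. Choose $T$ with $\Pi_T^2>(1-\kappa)\Pi^2$. By Claim 1, the probability of correct decoding tends to $0$.

### C. Proving the upper bound

Let $X$ be uniform. We give the decoder *advice*, that is, a description from which it recovers $X$ with the help of the reads. Description lengths may be real numbers satisfying Kraft's inequality. At most $2^b$ strings then have advice of length at most $b$, so Lemma 2 applies.

**Claim 3.** *W.h.p., $o(\Lambda)$ bits of advice let the decoder divide the reads into runs of consecutive reads, called contigs, and find all offsets within each contig. The gaps between contigs depend only on $\omega$ and have length less than $L$. The starts in each contig span more than $L$ positions.*

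Index the gaps between contigs by $j$. The decoder knows their tails and heads, but not how these are paired.

A *candidate* $(j,j',\ell)$ places the head of gap $j'$ after the tail of gap $j$, with overlap $1\le\ell<L$. Its *score* $S$ is the number of positions unerased in both words. The true candidates are $(j,j,L-g_j)$, with score $J_j$. Because contigs span more than $L$ positions, every other candidate compares $X$ with a nonzero shift of itself. By (F1), given $\omega$ it is consistent with probability $2^{-S}$.

Put $a=\rho^{-1/2}$, and now let $\tau=\log\Lambda+a$. The decoder goes through the consistent candidates in nonincreasing order of score. It skips a candidate whose tail or head has already been joined. For each remaining candidate, the advice says whether it is true, and a true candidate is joined. We charge $\log(1+2^{\tau-S})$ bits for "true" and $\log(1+2^{S-\tau})$ bits for "false", which satisfies Kraft's inequality. Finally, the advice gives one starting position and the $U$ unseen symbols.

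*Cost of the true candidates.* Let $D_j=D_j^-+D_j^+$ and $t_j=g_j-L+\tau+D_j$, so that $\tau-J_j\le t_j$. For upper bounds, we extend sums over $j$ to all gaps of length less than $L$.

We have $\Pr(g\ge v)\le e^{-\rho(v-1)}$ for all real $v$, and $\rho a\to0$. So (4) and Lemma 1 give, uniformly for real $y$,
$$\mathbb E\sum_j\mathbb I_{\{t_j\ge y\}}\le(1+o(1))\Pi^2\rho\Lambda e^{-\rho y},\qquad\mathbb E\sum_jD_j\mathbb I_{\{t_j\ge y\}}=O(\Lambda)e^{-\rho y}. \tag{6}$$
The derivative of $\log(1+2^y)$ is at most $\min(1,2^y)$. Hence
$$\mathbb E\sum_j\log(1+2^{t_j})\le(1+o(1))\Pi^2\rho\Lambda\int_{-\infty}^{\infty}\min(1,2^y)e^{-\rho y}\,dy=(1+o(1))\Pi^2\Lambda .$$
By (F2), the same bound holds w.h.p.

*Cost of the false candidates.* Let $f(y)=\min(1,2^{y/4})$ and $Z=\sum_j(1+D_j+t_j^+)f(t_j)$. By (6) and (F2), $Z=O(\Lambda)$ w.h.p.

A false candidate is examined only if $S\ge\max(J_j,J_{j'})$. In that case
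$$\tau-S\le\min\{t_j,\ t_{j'},\ \tau+D_j+D_{j'}-\ell\},\qquad\ell\ge\tau-t_j .$$
Given $\omega$, its expected cost is at most
$$2^{-S}\log(1+2^{S-\tau})=O(2^{-\tau})f(\tau-S)^3\le O(2^{-\tau})f(t_j)f(t_{j'})f(\tau+D_j+D_{j'}-\ell).$$
The sum of the last factor over $\ell\ge\tau-t_j$ is at most $t_j^++D_j+D_{j'}+O(1)$. So the expected cost of all false candidates is $O(2^{-\tau}Z^2)=O(2^{-a}\Lambda)$. By Markov's inequality, the cost is at most $2^{-a/2}\Lambda$ except with probability $O(2^{-a/2})=o(\rho)$.

Since $\rho\ge1/L$, all the failure probabilities above are $o(\rho)$. The advice has total length at most $ne^{-cp}+(1+o(1))\Pi^2\Lambda$, and Lemma 2 completes the proof. ∎

### D. Proving Corollary 1

Suppose the last term of the formula is wrong by a fixed relative amount along a sequence $c_i\to\infty$. Fix a rate that exhibits half of this discrepancy.

If $C$ is too large at $c_i$, there are arbitrarily long codes of that rate with error at most $1/2$. If $C$ is too small, there are arbitrarily large $n$ at which no code of that rate has error at most $\rho=c_i/L$, because $c_i/L\to0$ as $n\to\infty$.

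Choose such lengths $n_i$, increasing and with $c_i\le(\log n_i)^{1/3}$. Along this sequence, (5) gives $\Lambda\sim ne^{-c(1-\lambda)}$, which contradicts Theorem 1. The statements about the ratio follow by comparing the formula with (2). ∎

## IV. Proof of Theorem 2

In this section $\rho\log e\to\gamma/\bar L$. The redundancy is now polynomially smaller than $n$, so the method of Claim 3 is too expensive. We show instead that any two typical explanations of the same output differ by few cuts and symbol changes.

### A. Proving the lower bounds

*Unseen symbols.* Given $\omega$, there are at most $2^{n-U}$ outputs. So decoding succeeds with probability at most $\mathbb E\min(1,2^{r-U})$. If $\gamma p<1$, (F2) gives $r_\varepsilon\ge(1-o(1))ne^{-cp}$.

*Short overlaps.* Let $\gamma<1$, so that $\Lambda=n^{\theta+o(1)}$. Take $\tau=\log\Lambda-a$ for a constant $a$, and let $g_1=\lceil L-\tau\rceil$. Declare every long gap a cut. Each cut has $J\le\tau$, and by (4),
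$$(1-e^{-\rho})e^{-\rho a}\Lambda\le\mathbb EG=O(\Lambda).$$
For large enough $a$, (F2) shows that w.h.p.
$$\Psi\ge G\big(\log(G/e)-\tau-1\big)\ge G\big(a(1-\rho\log e)-O(1)\big)\ge\mathbb EG,$$
where the $O(1)$ does not depend on $a$. By Claims 1 and 2, codes with $r\le\mathbb EG/2$ succeed with probability $o(1)$. Hence $r_\varepsilon=\Omega(\Lambda)$.

*Repeats.* The law of the output depends only on the *spectrum* of $x$, which is the multiset of its cyclic substrings of length $L$. A code with error at most $\varepsilon$ therefore has size at most $(1-\varepsilon)^{-1}$ times the number of spectra.

**Claim 4.** *If $1<\bar L<2$, there are at most $2^{n-\Omega(n^{2-\bar L}/L^2)}$ spectra.*

Also, cyclic shifts of a string have the same spectrum, so $r_\varepsilon\ge\log n-O(1)$ in all cases. Together these give the lower bounds in Theorem 2.

### B. Typical pairs and their properties

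Let $X$ be uniform. Fix a small $\eta>0$ and put $h=\lfloor\eta L\rfloor$ and $F=n^{\alpha+\bar LH(4\eta)+\eta}$. We take $\eta$ so small that $\eta<\beta/6$, $H(4\eta)<\beta/4$ and $F\le n^{1-\Omega(1)}$.

**Claim 5.** *There are constants $k_1\le k$ for which the following hold w.h.p.*

*(a) Any $k_1$ reads whose starts lie in an interval of length $2L$, placed at arbitrary offsets in $[0,h)$, together have an unerased symbol at all but $2\eta L$ positions of $[0,L)$.*

*(b) Whenever $k$ good reads are consistent at offsets in $[0,h)$, some $k_1$ of them have the same value of start minus offset.*

For a pair $(x,\omega)$, we use the following terms.

- A position $i$ is *rich* if at least $k$ good reads start in $[i,i+h)$, and *poor* otherwise.
- It is *repeated* if $d(x[i,i+L),x[j,j+L))\le4\eta L$ for some $j\ne i$.
- It is a *fork* if all positions of $(i,i+L)$ are poor. It is also a fork if, for some $1\le g<L$ and $j\ne i+g$, all positions of $(i,i+g)$ and $(j-g,j)$ are poor and $d(x[i+g,i+L),x[j,j+L-g))\le4\eta L$.
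- A good read is *ambiguous* if, placed somewhere other than its start, it disagrees with $x$ in at most $4\eta L$ unerased positions.
- A position is *thin* if fewer than $k\lceil L/h\rceil$ good reads see it. It is *loose* if no good read sees it, or if it is thin and an ambiguous read sees it.

**Claim 6.** *W.h.p. there are at most $F$ repeated positions, at most $F$ forks, and at most $(1+o(1))ne^{-cp}+F$ loose positions.*

Call $(x,\omega)$ *typical* if it satisfies the conclusions of Claims 5 and 6 and no position starts more than $L$ reads.

### C. Proving the upper bound

The decoder lists every string that belongs to a typical pair producing the observed output. This list contains $X$ w.h.p. To bound its size, fix one such pair $(x,\omega)$ and let $(x',\omega')$ be any other. Match the reads of the two pairs, so that each read has a start $s$ in $x$ and a start $s'$ in $x'$.

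*Step 1: matching windows.* Call $(i,i')$ an *anchor* if $d(x[i,i+L),x'[i',i'+L))\le2\eta L$. Claim 5(b) for $\omega'$ and Claim 5(a) for $\omega$ give the following, which also holds with the two pairs exchanged.

> $(*)$ Among any $k$ good reads with $s\in[i,i+h)$, some $k_1$ have the same displacement $\Delta=s'-s$, and $(i,i+\Delta)$ is an anchor.

An anchor is a *node* if neither coordinate is repeated in its own string. If two anchors share one coordinate, their other coordinates are repeated. So the nodes form a partial bijection between the positions of $x$ and $x'$.

A position is *spoiled* if it belongs to an anchor that is not a node. The same observation shows that each string has at most $2F$ spoiled positions. By $(*)$, every rich position is spoiled or belongs to a node.

*Step 2: the nodes have almost the same order in both strings.* A *link* of $x$ is a triple $(u,v,g)$, where $u$ and $v$ are nodes that are consecutive in $x$ at distance $g$. Links of $x'$ are defined in the same way. A link is *broken* if it is a link of only one of the strings. Its *weight* is $\min(g,L)$.

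The *neighbours* of a broken link $(u,v,g)$ are the links of the other string that leave $u$ and enter $v$. These are also broken. The neighbour relation is symmetric and has degree at most two. Call a broken link *minimal* if no neighbour has smaller weight. By moving to smaller weights, every broken link reaches a minimal one within $L$ steps.

Consider a minimal link of $x'$ with weight $g$, and let $i,j$ be the coordinates in $x$ of its two nodes. At most $4F$ such links have a neighbour containing a spoiled position. For the others, all positions of $(i,i+g)$ and $(j-g,j)$ are poor.

If $g=L$, then $i$ is a fork. If $g<L$, then $j\ne i+g$, since otherwise the link would also belong to $x$. Moreover, $x[i+g,i+L)$ and $x[j,j+L-g)$ are both within distance $2\eta L$ of the same substring of $x'$. So again $i$ is a fork.

Thus $x'$ has at most $5F$ minimal links, and by symmetry so does $x$. There are therefore $O(LF)$ broken links.

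*Step 3: aligning the strings.* A position $z$ of $x$ is *safe* if there is no spoiled position, fork or first node of a broken link of $x$ within distance $2L$ of it. There are $O(L^2F)$ unsafe positions, and the safe ones form $O(LF)$ intervals.

If $z$ is safe, then $z-L$ is not a fork, so there is a node in $(z-L,z]$. All nodes $(i,i')$ within distance $2L$ of $z$ are joined by unbroken links, so they have a common displacement $\Delta(z)=i'-i$. The map $\phi(z)=z+\Delta(z)$ is a translation on each safe interval. It is injective, because it sends the interval of each unbroken link in $x$ into the interval of the same link in $x'$.

*Step 4: locating the differences.* Let $z$ be safe, with $x_z\ne x'_{\phi(z)}$. Then no read that sees $z$ has displacement $\Delta(z)$.

If $z$ were not thin, then $k$ good reads that see it would start in one interval $[i,i+h)$ with $i\in(z-L,z]$. The anchor given by $(*)$ would be a node, so one of these reads would have displacement $\Delta(z)$. Hence $z$ is thin.

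Suppose $z$ is not loose. Then it is seen by a good read that is not ambiguous. We claim that the window of this read in $x'$ is not contained in the image of a safe interval.

Suppose it is the image of $[j,j+L)$. Then $j\ne s$, because the displacement of the read is not $\Delta(z)$. The last node at or before $j$ and the next node are less than $L$ apart, so their windows cover $[j,j+L)$. The two aligned strings therefore differ in at most $4\eta L$ of these positions. This makes the read ambiguous, a contradiction.

Only $O(L^3F)$ reads have windows in $x'$ that are not contained in the image of a safe interval. So there are $O(L^4F)$ safe positions that are not loose and at which the strings differ.

Consequently $x'$ is determined by the safe intervals, their displacements, the symbols outside their images, these $O(L^4F)$ positions, and one bit for each loose position of $(x,\omega)$. The logarithm of the list size is at most $(1+o(1))ne^{-cp}+O(L^5F)$. Since $\eta$ is arbitrarily small, Lemma 2 gives both upper bounds in Theorem 2. ∎

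## V. Conclusion

Under (1), the island converse of [10] gives the correct gap to $1$ at large depth exactly when $\delta\bar L>1$. When $\delta\bar L<1$ it can be improved by a factor exponential in $c$, and Corollary 1 gives the best possible improvement, including the constant. We have not treated $\bar L(1-\delta)\le1$, and our codes are not efficient. At logarithmic depth, we have found the leading constant only in the phase where unseen symbols dominate.

## References

[1] E. S. Lander and M. S. Waterman, "Genomic mapping by fingerprinting random clones: A mathematical analysis," *Genomics*, vol. 2, 1988.

[2] A. S. Motahari, G. Bresler and D. Tse, "Information theory of DNA shotgun sequencing," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[3] A. Motahari, K. Ramchandran, D. Tse and N. Ma, "Optimal DNA shotgun sequencing: Noisy reads are as good as noiseless reads," ISIT 2013, arXiv:1304.2798.

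[4] A. N. Ravi, A. Vahid and I. Shomorony, "Coded shotgun sequencing," *IEEE J. Sel. Areas Inf. Theory*, vol. 3, 2022.

[5] J. Liu and N. Raviv, "The capacity of the noisy torn paper channel and the noisy shuffling channel," arXiv:2610.19300.

[6] R. Gabrys and O. Milenkovic, "Unique reconstruction of coded strings from multiset substring spectra," arXiv:1804.04548.

[7] O. Elishco, R. Gabrys, E. Yaakobi and M. Médard, "Repeat-free codes," *IEEE Trans. Inf. Theory*, vol. 67, 2021.

[8] Y. Yehezkeally, D. Bar-Lev, S. Marcovich and E. Yaakobi, "Generalized unique reconstruction from substrings," arXiv:2210.04471.

[9] H. Narayanan, P. Krishnan and N. Parekh, "On achievable rates for the shotgun sequencing channel with erasures," ISIT 2024, arXiv:2401.16342.

[10] M. I. Ali, H. Narayanan and P. Krishnan, "A converse for the capacity of the shotgun sequencing channel with erasures," arXiv:2509.21216.

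[11] Y. Polyanskiy, H. V. Poor and S. Verdú, "Channel coding rate in the finite blocklength regime," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[12] I. Csiszár and P. Narayan, "Secrecy capacities for multiple terminals," *IEEE Trans. Inf. Theory*, vol. 50, 2004.

[13] M. Burrows and D. J. Wheeler, "A block-sorting lossless data compression algorithm," DEC SRC Research Report 124, 1994.

## Appendix A: Proofs of Lemmas 1 and 2

*Lemma 1.* By symmetry, consider a head that starts at $0$. Let $0=s_0<s_1<\cdots$ be the positions at which reads start. We may write $s_k-s_{k-1}=\lceil W_k/\rho\rceil$, where the $W_k$ are independent exponential variables of mean $1$.

Given the starts, the positions of the head are erased independently. Those in $[s_{k-1},s_k)$ are erased with probability at most $\delta^k$. So, for fixed $u\ge1$ with $u\delta<1$,
$$\mathbb Ee^{u\rho D^+}\le\mathbb E\exp\Big((e^{u\rho}-1)\sum_{k\ge1}\delta^k(1+W_k/\rho)\Big)\longrightarrow\prod_{k\ge1}(1-u\delta^k)^{-1}.$$
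Taking $u=1$ gives the first assertion, and taking some $u>1$ gives the second.

With probability $1-O(\rho)$, no position of $[0,T/\rho)$ starts two reads. The erasure probabilities there are then exactly $\delta^k$. Let $I_k=[W_1+\dots+W_{k-1},\,W_1+\dots+W_k)$. Jensen's inequality given the starts, followed by bounded convergence, yields
$$\liminf\mathbb Ee^{\rho D_T^+}\ge\Pi_T:=\mathbb E\exp\Big(\sum_k\delta^k\,|I_k\cap[0,T]|\Big).$$
By monotone convergence, $\Pi_T\to\mathbb E\exp(\sum_k\delta^kW_k)=\Pi$. ∎

*Lemma 2.* Assign the strings independently and uniformly to $n2^{\lceil b\rceil}$ bins. Use each bin as a code, and decode to the unique list member in that bin. For some assignment, the error averaged over uniform $X$ is at most $\varepsilon_0+1/n$. The bins of at least half the average size contain at least half of all strings. So one of them has error at most $2(\varepsilon_0+1/n)$. ∎

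## Appendix B: Proof of Claim 1

Assume $G\ge1$. Split the cyclic sequence $\omega$ just before the right end of each long gap. Label the resulting $G$ *segments* in a uniformly random order, and let $\Sigma$ be their labelled list, without their locations.

Every placement of these segments around the circle gives a state with the same segments and the same probability. Hence, given $\Sigma$, the placement is uniform over $n(G-1)!$ possibilities and independent of the input.

When $m\ge1$, the cuts group the segments into $m$ *pieces*. The genie reveals $\Sigma$ and an output $y$. This output consists of the unordered family of the $m$ ordered lists of labels, together with the symbols seen by each piece. These data determine the reads.

Let $V$ be the total number of symbols in $y$. Unroll the circle periodically. If a position is seen by a piece and also by an earlier piece, it is counted in $J$ for the cut just before the later piece. Thus $V\le n-U+\sum_{\text{cuts}}J$.

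There are $\frac{G!}{m!}\binom{G-1}{m-1}$ families of $m$ lists. Therefore
$$Q(y)=2^{-V-G}\,m!/G!$$
sums to at most $1$ over all $y$.

A placement that produces $y$ is determined by the position of the first read of each piece. So $P(y\mid x,\Sigma)\le n^A/(n(G-1)!)$. Since $G\le n$,
$$\frac{P(y\mid x,\Sigma)}{Q(y)}\le\frac{n^A2^{V+G}}{m!}\le2^{\,n-\Psi+A\log n}.$$
Outside the event in the claim, this ratio is at most $M/n$, where $M=2^{n-r}$. Given $\Sigma$, each $y$ is decoded to one codeword. So the probability of correct decoding with such a ratio is at most $M^{-1}\sum_y(M/n)Q(y)\le1/n$. ∎

## Appendix C: Proof of Claim 2

Call $x$ *repetitive* if a random read of $x$ is consistent with $x$ at a second position with probability greater than $2c^{-2}$. A read fails to be good with probability $n^{-\Omega(1)}\le c^{-2}$. So a repetitive $x$ has a good erasure pattern under which at least $n/c^2$ starts give the same read as another start.

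At least half of these starts $s\in[0,n)$ have such a partner $s'<s$. Among them, choose $q=\lfloor n/(3c^2L)\rfloor$ whose windows are disjoint and do not wrap around. Each unerased symbol in these windows equals a specified earlier symbol. The number of repetitive strings is therefore at most
$$2^L\binom nq n^q\,2^{\,n-q(\lambda+\beta/2)L}\le2^{\,n-q\beta L/2+L+O(q\log L)}=2^{\,n-\Omega(n/c^2)}.$$
This is $o(2^{n-r})$, so a uniform codeword is repetitive with probability $o(1)$.

A long gap ends at a given position with probability $\mathbb EG/n$, independently of the erasure pattern of the first read there. Hence $\mathbb E[A\mid x]\le2c^{-2}\mathbb EG$ for every $x$ that is not repetitive. Markov's inequality finishes the proof. ∎

## Appendix D: Proof of Claim 3

Put $\zeta=\min(\beta,\lambda,1-\lambda)/10$, $\xi=p\zeta/2$ and $\eta=p\xi/10$. Fix an integer $k\ge2$ with $\delta^{k\beta/6}\le\eta$. Let $h=\lfloor\eta L\rfloor$ and $g_0=(1-\lambda)L$. These constants are local to this appendix. By (5), advice of length $n^{1-\Omega(1)}$ is $o(\Lambda)$.

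### 1) Bundles

For a set $B$ of reads with offsets, let $V(B)$ be the number of positions at which at least one of them is unerased. A *bundle* is a consistent set of at most $2k+2$ reads, with offsets given up to translation, such that:

(i) every two reads have at least $\eta L$ unerased positions in common;

(ii) for every partition of $B$ into $q\ge2$ parts $B_j$,
$$\sum_{j=1}^q\big(V(B_j)-\lambda L\big)-\big(V(B)-\lambda L\big)\ge\eta L. \tag{7}$$

Condition (ii) has the form of the partition bound in [12]. A bundle is *true* if its offsets are the actual starts, up to translation. The true bundles depend only on $\omega$. We show that w.h.p. they can be identified with $n^{1-\Omega(1)}$ bits of advice.

Call a read *suspect* if some read that overlaps it is consistent with it at a wrong relative offset, on at least $\eta L$ common unerased positions. By (F1), the expected number of suspects is at most $nL^{O(1)}2^{-\eta L}$.

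Consider a false bundle with no suspect. Group its reads by the value of start minus offset, obtaining $q\ge2$ groups $B_j$. By (i), reads in different groups have disjoint windows in $X$.

Given $\omega$, at most $n^qL^{O(1)}$ configurations have $q$ such disjoint groups and satisfy (i) and (ii). Each is consistent with probability
$$2^{V(B)-\sum_jV(B_j)}\le n^{-(q-1)}2^{-\eta L}.$$
So the expected number of these false bundles is also $n^{1-\Omega(1)}$.

The advice lists the suspects, the $L^{O(1)}$ true bundles containing each suspect, and the false bundles with no suspect. Each item takes $O(\log n)$ bits. The decoder can enumerate all bundles, so it now knows the true ones.

### 2) A supply of true bundles

Here a position $i$ is called *rich* if at least $k$ reads start in $[i,i+h)$. Its *core* consists of the first $k$ of them. For consecutive rich positions $i<i'=i+g$, a *bridge* is a read that starts in $(i+\zeta L,i'-\zeta L)$. Consider the following *test sets*, which depend only on the starts.

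- **Type 1:** the core of $i$, with at most one further read starting within distance $\zeta L$ of $i$.
- **Type 2:** the cores of consecutive rich positions $i$ and $i'$, with at most two further reads starting in $(i,i')$. We require that either $g\le g_0-\xi L$, or $g\le g_0+\xi L$ and the set contains a bridge.

Given the starts, a subset $B'$ has $\mathbb EV(B')=\sum_z(1-\delta^{\nu(z)})$, where $\nu(z)$ counts its reads covering $z$. By Hoeffding's inequality, for a given test set, w.h.p. every subset has $V$ within $\eta L$ of its mean. We show that the test set is then a bundle.

Any two of its reads overlap in at least $\lambda L/2$ positions. They therefore share at least $p^2\lambda L/2-3\eta L\ge\eta L$ unerased positions, which is (i).

Write $\Gamma$ for the left side of (7). Each part contributes at least $\beta L/2$ to the sum, and $V(B)\le2L$. So $\Gamma\ge L$ if $q>6/\beta$.

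Otherwise, each core has at least $k\beta/6$ reads in one part, which we call its *main part*. For the core of $i$, the window $[i,i+L)$ contributes at least $L-2\eta L$ to the mean of $V$ for that part. There are three cases.

- For Type 1, $V(B)\le(1+\zeta+\eta)L$. There is a part besides the main one, so $\Gamma\ge(\beta/2-\zeta-4\eta)L$.
- For Type 2, $V(B)\le L+g+h$. If the two main parts coincide, that part has $V\ge L+g-4\eta L$. So $\Gamma\ge(\beta/2-5\eta)L$.
- If the two main parts differ, then $\Gamma\ge g_0-g-7\eta L+(q-2)\beta L/2$. This suffices when $g\le g_0-\xi L$ or $q\ge3$. In the remaining case, a bridge belongs to one of the main parts and has at least $\zeta L$ positions outside that core's window. This adds $p\zeta L=2\xi L$ to the estimate, so $\Gamma\ge(\xi-7\eta)L$.

In all cases $\Gamma\ge\eta L$. W.h.p. only $n^{1-\Omega(1)}$ test sets violate the Hoeffding estimate, and the advice lists these with their offsets. The decoder now knows the offsets within every test set.

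### 3) Forming the contigs

Consider consecutive rich positions $i<i'=i+g$. The reads starting at $i$ are tied to the core of $i$ by Type 1 sets. Exactly one of the following holds.

- The pair has a Type 2 set. Then both cores and all reads starting between $i$ and $i'$ are tied together.
- We have $g_0-\xi L<g\le g_0+\xi L$, and there is no bridge. Then each read starting between $i$ and $i'$ is tied to the nearer core. One gap is left *open*, and its length lies in $[g_0-3\zeta L,L)$.
- We have $g>g_0+\xi L$. No position of $(i,i')$ is rich, so $O(g/L)$ reads start there. The advice ties these reads and the two cores together, using $O(g)$ bits.

The total cost of the third case is at most a constant times the number of $z$ for which $[z,z+g_0+\xi L/2)$ has no rich position. Such an interval contains only $O(1)$ starts. By (F2) and (5), w.h.p. the cost is at most
$$nc^{O(1)}e^{-c(1-\lambda+\xi/2)}+O(n^{2/3})=o(\Lambda).$$

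Finally, the advice closes each open gap that lies within distance $L$ of another open gap, using $O(L)$ bits for each. The expected number of such pairs is $O(n\rho c\,e^{-2c(1-\lambda-3\zeta)})$. Since $2(1-\lambda-3\zeta)>1-\lambda$, this also costs $o(\Lambda)$ w.h.p.

The runs between the remaining open gaps each span more than $L$ positions. A true bundle can therefore connect only adjacent runs. The decoder joins reads whenever a true bundle or the advice gives their relative offset. The resulting classes depend only on $\omega$, and they are the required contigs. ∎

## Appendix E: Proof of Claim 4

Let $N(v)$ be the number of cyclic occurrences of a word $v$. Call $u\in\{0,1\}^{L-1}$ *branching* if $N(u0)$ and $N(u1)$ are both positive. Put $q=\lfloor n/(2L)\rfloor$ and $b=q^22^{-L}/8$, so that $b=o(q)$.

We encode a spectrum by a version of the Burrows–Wheeler transform [13]. Order the words $u\in\{0,1\}^{L-1}$ lexicographically from the right. For each in turn, write $N(u0)$ zeros and $N(u1)$ ones, in any order. The result has length $n$.

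This string determines the spectrum. Indeed, the words $u$ with a given suffix $v$ contribute a block of $N(v)$ consecutive symbols, of which $N(v0)$ are zeros. So the counts of words of length $j$ determine those of length $j+1$, for $0\le j<L$.

A spectrum with at least $b$ branching words has at least $2^b$ encodings. Hence there are at most $2^{n-b}$ such spectra.

It remains to count the strings with fewer than $b$ branching words. Take $2q$ disjoint blocks of length $L$ in a uniform string. The first $q$ blocks have at least $q/2$ distinct prefixes of length $L-1$, except with probability at most $2^q(q2^{1-L})^{q/2}\le2^{-q}$.

For each such prefix, there is a word of length $L$ whose occurrence makes it branching. Until $q/4$ of these words have occurred, each later block is a new one with probability at least $q2^{-L}/4$. By the Chernoff bound, fewer than $b$ occur with probability at most $e^{-b/4}$. The number of spectra is therefore at most $2^n(2^{-b}+2^{-q}+e^{-b/4})$. ∎

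## Appendix F: Proof of Claim 5

(a) There are $n^{1+o(1)}$ choices of reads and offsets. Each position of $[h,L)$ is covered by all $k_1$ reads. The probability that more than $\eta L$ of these positions are erased in all of them is at most $2^L\delta^{k_1\eta L}$. For large $k_1$ this is at most $n^{-2}$, and a union bound applies.

(b) Condition on a state satisfying (a). Call start minus offset the *shift* of a read. We exclude two kinds of consistent configurations of good reads.

The first kind has $k_2=\lceil6/\beta\rceil$ reads with disjoint windows in $X$. Consistent reads all agree with some word of length $2L$. So the expected number of these configurations is at most
$$(nL^2)^{k_2}\,2^{2L}\,2^{-k_2(\lambda+\beta/2)L}=n^{-\Omega(1)}.$$

The second kind has $k_1+1$ reads with distinct shifts, all starting in one interval of length $2L$. Take the read with the largest shift. By (a), at least $(\lambda+\beta/2-3\eta)L$ of its unerased symbols are compared with an unerased symbol of another read. Each comparison equates a different symbol of $X$ with an earlier one, so these equations are independent. The expected number of such configurations is at most $n^{1+o(1)}2^{-(\lambda+\beta/2-3\eta)L}=n^{-\Omega(1)}$.

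Now let $k=3k_2k_1^2$, and divide the circle into intervals with lengths between $L$ and $2L$. If $k$ consistent good reads started in at least $3k_2$ different intervals, they would contain a configuration of the first kind. So at least $k_1^2$ of them start in one interval. These have at most $k_1$ distinct shifts, and hence $k_1$ of them share a shift. ∎

## Appendix G: Proof of Claim 6

By (F1), two substrings of length $\ell\le L$ at different positions are within distance $4\eta L$ with probability at most $2^{H(4\eta)L-\ell}$. So the expected number of repeated positions is at most $n^{2-\bar L+\bar LH(4\eta)+o(1)}$.

If $g-1<L$ consecutive positions are poor, only $O(1)$ good reads start at those positions. This latter event has probability at most $e^{-\rho g}n^{o(1)}$, and such events are independent for disjoint intervals. The expected number of forks of the first kind is therefore at most $n^{1-\gamma+o(1)}$, and $1-\gamma\le\theta$.

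For forks of the second kind, fix $g<L$ and write $L-g=t\log n$, with $0\le t\le\bar L$. Then
$$N:=ne^{-\rho g}=n^{u(t)+o(1)},\qquad u(t)=1-\gamma+\gamma t/\bar L .$$
We can count the positions $i$ alone, or the pairs $(i,j)$. For each $i$, only $O(L)$ values of $j$ make the two poor intervals intersect. So the expected number of these forks is at most
$$n^{\bar LH(4\eta)+o(1)}\min\{N,\ (N^2+N)n^{-t}\}.$$

If $u(t)\le0$, the minimum is at most $n^{o(1)}$. Otherwise its exponent is $\min\{u(t),2u(t)-t\}$, which we now show is at most $\alpha$.

- If $\gamma<1$, then $u(\theta)=\theta$, so $u(t)\le\theta$ for $t\le\theta$. On $[\theta,\bar L]$, the affine function $2u(t)-t$ has endpoint values $\theta$ and $2-\bar L$.
- If $\gamma\ge1$, the endpoint values of $2u(t)-t$ on $[0,\bar L]$ are $2-2\gamma\le0$ and $2-\bar L$.

Summing over $g$ and applying Markov's inequality gives the bounds on repeated positions and forks.

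The number of good reads that see a given position is Poisson with mean $cp-o(1)$. So the positions seen by no good read have expected number $(1+o(1))ne^{-cp}$, and the thin positions have expected number at most $ne^{-cp}L^{O(1)}$.

Given $\omega$, (F1) shows that a good read is ambiguous with probability at most
$$n\,2^{H(4\eta)L-(\lambda+\beta/2)L}\le2^{-\beta L/4}.$$
A thin position is seen by $O(1)$ good reads. Hence the remaining loose positions have expected number at most $ne^{-cp}n^{-\Omega(1)}$.

If $ne^{-cp}\le n^{\eta/2}$, apply Markov's inequality to both kinds of loose position. Otherwise, apply (F2) to the first kind and Markov's inequality to the second. ∎
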